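# Optimal Forecasts of Linear Distributional Dynamics with Unknown Lags and Shocks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the forecast of a time series of densities, each of which is seen only through $N$ independent draws. The densities follow a stationary linear process with i.i.d. shocks, such as a functional autoregression of any order. We require each density to be bounded away from zero and mildly smooth. We impose no bound on the order, on the autoregressive operator or on the rate at which memory decays, and the law of the shocks is unknown. We construct a predictor whose mean squared error, averaged over $T$ periods, exceeds that of the optimal nonlinear forecast under the true model by at most $e^{K\sqrt N}\sqrt{\ln T/T}$, uniformly over this class. For every fixed $N$, the rate in $T$ is minimax. The optimal forecast can be learned uniformly when $N$ is at most a small multiple of $\ln^2T$, and it cannot when $N$ is at least a large multiple of $\ln^2T$. For densities on an interval, both lower bounds already hold for first-order functional autoregressions, and uniform learning fails if the errors are only martingale differences. The predictor is a Bayesian mixture, and we do not claim that it can be computed efficiently.

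JEL classification codes: C14, C22, C53

Key words and phrases: distributional dynamics, functional autoregression, repeated cross-sections, nonlinear filtering, minimax regret, density forecasting

## 1 Introduction

Distributions of incomes, prices and asset returns change over time, and we observe them only through samples. Hu, Park and Qian (2025) model the density $f_t$ of such a state distribution by the functional autoregression (FAR)

$$
f_t-\mu=A(f_{t-1}-\mu)+\varepsilon_t \tag{1}
$$

with i.i.d. errors. They estimate each density from $N$ observations, fit $A$ from $T$ periods, and forecast with the fitted operator. Their forecast theory lets $N$ grow faster than $T^2$, so that sampling errors are negligible. It also restricts the eigenvalues of the variance operator and their relation to $A$.

In this paper, we ask how well one can forecast without such conditions. The size of a survey or the number of listed stocks need not grow as time passes. When $N$ is fixed, the densities remain latent. The best forecast is then a nonlinear filter, which depends on all past samples and on the entire law of the infinite dimensional shock. We take this filter as the benchmark, and allow any linear process with i.i.d. shocks in place of (1). Our only quantitative assumptions are a lower bound and a smoothness bound on each individual density.

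We show that one predictor matches the benchmark for all such processes, with an average excess mean squared error of at most

$$
e^{K\sqrt N}\sqrt{\ln T/T}.
$$

Neither factor can be improved in form. For fixed $N$, the minimax excess error is of exact order $\sqrt{\ln T/T}$. When $N$ exceeds a constant multiple of $\ln^2T$, it is bounded away from zero. Thus $\ln^2T$ is the critical order for the number of observations per period. Below it, linearity with i.i.d. shocks is all that needs to be known about the dynamics. Above it, further restrictions are necessary for any uniform guarantee.

The upper bound rests on two arguments. The first bounds the Kullback–Leibler divergence between the observation laws of two latent linear processes by a quadratic form in the moments of their shocks. It uses no mixing condition and no stability of the filter. The second shows that all of these moments can be encoded, to the required accuracy, with $e^{K\sqrt N}\sqrt{T\ln T}$ bits.

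The prediction theory for FAR models was developed by Bosq (2000) and Mas (2007), among others. Mas and Roche (2026) obtain minimax rates for fully observed curves, under conditions on the operator and on the eigenvalues. Horta and Ziegelmann (2018) and Rubín and Panaretos (2020) allow few observations per period and work with second moments. Ghai, Lee, Singh, Zhang and Zhang (2020) compete with the Kalman filter in finite dimensional systems without a stability margin.

Closest in aim to our work is Han, Jiang and Wu (2024). They find the optimal prediction risk, without mixing conditions, for hidden Markov models with finitely many states and for renewal processes, building on Csiszár and Shields (1996). Ost and Takahashi (2023) and Aggarwal (2026) allow very many lags of observed variables, under sparsity and under a known envelope on the coefficients, respectively. These results do not cover a latent process whose lags and shock law are both unknown and of unbounded dimension. Some structure is needed, since no uniform rate exists over all stationary processes (Shields, 1993).

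Beare (2017) pointed out that nonnegativity rules out stochastic trends in linear models of densities. Seo (2026) studies more generally how cone constraints restrict the persistence and the shocks of linear processes. Our preliminary Lemma 1 is an elementary fact of this kind, and we claim no novelty for it.

The paper proceeds as follows. Section 2 introduces the model. Section 3 establishes the stability of the likelihood and estimates the law of the observations. Section 4 presents the predictor and the lower bounds. Section 5 concludes, and the Appendix contains the proofs.

## 2 The Model and Preliminaries

This section defines the class of processes and the forecast criterion, and records two facts used throughout.

### 2.1 The Model

Let $(C,\nu)$ be a probability space. All densities are taken with respect to $\nu$ or its products, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\nu)$. We fix an orthonormal basis $1,e_1,e_2,\ldots$, finite or infinite, with $|e_j|\le B$. We take $e_1$ to have a symmetric distribution under $\nu$, which matters only for one lower bound. The leading examples are the cosine basis on $[0,1]$ and the discrete cosine basis on a finite set of bins.

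**Assumption 1.** *We assume that $f_t$ is almost surely a probability density, and that*

$$
f_t=\mu+\sum_{k=0}^\infty\psi_k(\xi_{t-k}), \tag{2}
$$

*where $(\xi_t)$ are i.i.d. in an arbitrary measurable space, the $L^2(\nu)$-valued variables $\psi_k(\xi_t)$ have mean zero, and the series converges in mean square.*

Model (1) is the case $\xi_t=\varepsilon_t$ and $\psi_k(\xi)=A^k\xi$. Causal autoregressions and moving averages of every order are also included. The response $\psi_k$ may even be nonlinear in the shock.

**Assumption 2.** *For given constants $0<c<1$, $M>0$ and $\beta>1$, we assume that almost surely*

*(a) $f_t\ge c$ almost everywhere, and*

*(b) $|\langle e_j,f_t\rangle|\le Mj^{-\beta}$ for all $j$.*

Both conditions concern one density at a time. On $[0,1]$, part (b) holds with $\beta=2$ if the first two derivatives of $f_t$ are uniformly bounded. For binned data it holds automatically with a suitable $M$. We write $\mathcal L$ for the class of all processes satisfying Assumptions 1 and 2. Unless stated otherwise, $K$ is a constant that depends only on $(B,c,M,\beta)$ and may change from line to line.

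In period $t$ we observe $X_t=(X_{t1},\ldots,X_{tN})$. Given the whole latent process, all draws are independent and $X_{ti}$ has density $f_t$. A predictor is a sequence $(\hat f_t)$ in which $\hat f_t$ is a function of $X_{<t}=(X_1,\ldots,X_{t-1})$. A forecaster who knew the model would use

$$
f_t^*=\mathbb E(f_t\mid X_{<t}),
$$

which is also the conditional density of $X_{t1}$ given $X_{<t}$. We define the *regret* of a predictor by

$$
R_T(\hat f)=\frac1T\sum_{t=1}^T\Big(\mathbb E\|\hat f_t-f_t\|^2-\mathbb E\|f_t^*-f_t\|^2\Big)=\frac1T\sum_{t=1}^T\mathbb E\|\hat f_t-f_t^*\|^2,
$$

and the minimax regret by $\mathcal R(T,N)=\inf_{\hat f}\sup_{\mathcal L}R_T(\hat f)$.

### 2.2 Some Preliminaries

It is convenient to identify a shock with the array of its effects. Put $z^t_{0j}=\langle e_j,\mu+\psi_0(\xi_t)\rangle$, and $z^t_{kj}=\langle e_j,\psi_k(\xi_t)\rangle$ for $k\ge1$. The arrays $z^t$ are i.i.d. copies of an array $z$, whose entries have mean zero for $k\ge1$. We call $a=(k,j)$ a *coordinate* and $k$ its *lag*, and write $\|\cdot\|_\infty$ for the essential supremum norm.

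**Lemma 1.** *Let Assumptions 1 and 2 hold. Then $\sum_k\|z_{kj}\|_\infty\le3Mj^{-\beta}$ for every $j$, and*

$$
f_t=1+\sum_{k,j}z^{t-k}_{kj}e_j, \tag{3}
$$

*where the series converges absolutely and uniformly.*

Lemma 1 bounds the total effect of a shock, but does not say when the effect occurs. It may be concentrated at a few remote lags or spread over very many. No truncation lag works uniformly over $\mathcal L$.

Let $D(p\|q)=\int p\ln(p/q)$. If two densities $g,h$ are bounded by $U$, then $\|g-h\|^2\le4U\|\sqrt g-\sqrt h\|^2\le4UD(g\|h)$. Now let $p,q$ be densities of $(X_1,\ldots,X_T)$, and let $g_t,h_t\le U$ be the corresponding conditional densities of $X_{t1}$ given $X_{<t}$. The chain rule and the data processing inequality give

$$
\sum_{t=1}^T\mathbb E_p\|g_t-h_t\|^2\le4U\,D(p\|q). \tag{4}
$$

It is therefore enough to estimate the joint law of the observations.

## 3 Estimation

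We approximate $\mathcal L$ by a finite family of processes and then mix over that family. The main task is to decide when two latent processes generate similar data.

### 3.1 Stability of the Likelihood

Our first result concerns general mixtures of product measures. For $u\in[0,1]$, let $\Pi_u$ be the law of a vector $g=(g_1,\ldots,g_n)$ of random densities with $c_0\le g_i\le U$, where $0<c_0<1$. Suppose that $\Pi_u$ is a polynomial in $u$ whose coefficients are finite signed measures. For $1\le\theta\le\theta_0=1+c_0/2$, define

$$
g_i^\theta=1+\theta(g_i-1),\qquad p_u^\theta(x)=\int\prod_{i=1}^ng_i^\theta(x_i)\,\Pi_u(dg).
$$

Each $g_i^\theta$ is a density with values in $[c_0/2,2U]$. We write $\operatorname{Var}_{g^\theta}$ for the variance under their product.

**Lemma 2.** *Suppose that, for all $u\in(0,1)$, all $\theta\in[1,\theta_0]$ and all bounded measurable $\phi$,*

$$
\Big(\frac{\partial}{\partial u}\int\phi\,p_u^\theta\Big)^2\le V\int\operatorname{Var}_{g^\theta}(\phi)\,\Pi_u(dg). \tag{5}
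$$

*Then $D(p_0^1\|p_1^1)\le KV$, where $K$ depends only on $c_0$ and $U$.*

Condition (5) bounds the Fisher information along the path. Such a bound ordinarily controls only the Hellinger distance, and is uninformative when $V$ is large. Lemma 2 turns it into a bound on the divergence, with a constant free of $n$. The proof differentiates the divergence in the noise level $\theta$ and solves a quadratic differential inequality, as in the argument of Nash (1958) for heat kernels.

We apply Lemma 2 to processes of the form (3) with finitely many lags. Let $(\alpha_\gamma)$ be probabilities on a finite set of deterministic arrays $\gamma$, each with finitely many nonzero entries. We call these arrays *cells*. Let $v_a\ge0$ satisfy

$$
v_a\le N^{-1/2},\qquad\sum_av_a\le W.
$$

For each cell, let $\pi_0^\gamma$ and $\pi_1^\gamma$ be two laws of an array $y$ with $|y_a|\le v_a$. In *process $u$*, the shock is $z=\gamma+y$, where $\gamma$ is drawn from $(\alpha_\gamma)$ and then $y$ is drawn from $(1-u)\pi_0^\gamma+u\pi_1^\gamma$. Let $p_u$ be the density of $(X_1,\ldots,X_T)$ under process $u$.

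Coordinates with $v_a=0$ are omitted from what follows. For a tuple $\mathbf a=(a_1,\ldots,a_r)$ of coordinates, with repetitions allowed, write $y_{\mathbf a}=\prod_ly_{a_l}$ and $v_{\mathbf a}=\prod_lv_{a_l}$. Define

$$
\Delta^\gamma(\mathbf a)=\int y_{\mathbf a}\,d(\pi_1^\gamma-\pi_0^\gamma),\qquad
\omega(\mathbf a)=\frac{v_{\mathbf a}}{\min_lv_{a_l}},\qquad
\|F\|_r^2=\sum_{\mathbf a}\frac{F(\mathbf a)^2}{\omega(\mathbf a)},
$$

where the sum runs over all $r$-tuples.

**Lemma 3.** *Suppose that $c_0\le f_t\le U$ under every process $u$. Suppose also that, for some $\eta,\Lambda>0$,*

*(a) $\|\Delta^\gamma\|_r^2\le\eta\Lambda^r$ for all $r\ge1$ and all $\gamma$, and*

*(b) $\sum_j\mathbb E\big(\sum_k\Delta^{\gamma_k}(k,j)\big)^2\le\eta\Lambda$, where $(\gamma_k)$ are i.i.d. with law $(\alpha_\gamma)$.*

*Then $D(p_0\|p_1)\le e^{K\sqrt N}T\eta$, where $K$ depends only on $(c_0,U,W,\Lambda)$.*

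Neither the number of lags nor their positions enter the bound.

### 3.2 The Law of the Observations

The norms $\|\cdot\|_r$ are tolerant of relative errors in moments that involve a small coordinate. We exploit this by drawing a sample from the law of the shock and retaining coordinate $a$ in only the first $\lfloor v_a/\eta\rfloor$ draws. At most $W/\eta$ numbers per cell then determine the moments of all orders to the accuracy required by Lemma 3. This is a version of Maurey's empirical method (Pisier, 1981), with a sample size that varies across coordinates as in multilevel Monte Carlo (Giles, 2008).

**Theorem 4.** *There is a constant $U$, depending only on $(B,c,M,\beta)$, with the following property. For all $T\ge2$ and $N\ge1$, there is a finite family $\mathcal N_T$ of processes of the form (3), with $c/2\le f_t\le U$, such that*

$$
\ln|\mathcal N_T|\le e^{K\sqrt N}\sqrt{T\ln T}
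\qquad\text{and}\qquad
\sup_{p\in\mathcal L}\ \min_{p'\in\mathcal N_T}D(p\|p')\le e^{K\sqrt N}\sqrt{T\ln T}.
$$

*Here each process is identified with its density for $(X_1,\ldots,X_T)$.*

Following Yang and Barron (1999), we mix over these families. Let $q$ be the law of the observations when an integer $n\ge2$ is drawn with probability $1/(n(n-1))$ and a process is then drawn uniformly from $\mathcal N_n$. Since $q\ge p'/(T^2|\mathcal N_T|)$ for each $p'\in\mathcal N_T$, Theorem 4 gives

$$
\sup_{p\in\mathcal L}D(p\|q)\le e^{K\sqrt N}\sqrt{T\ln T} \tag{6}
$$

for the first $T$ periods, simultaneously for all $T\ge2$.

## 4 Analysis of Distributional Forecasts

This section derives the guarantees for our predictor and shows that they are sharp.

### 4.1 Forecast of State Density

Let $\hat f_t$ be the conditional density of $X_{t1}$ given $X_{<t}$ under $q$. It is a proper density, so it needs no truncation or rescaling. It depends on $N$, the basis and the constants in Assumption 2, but not on the horizon.

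**Theorem 5.** *Let Assumptions 1 and 2 hold. For all $T\ge2$ and $N\ge1$,*

$$
R_T(\hat f)\le e^{K\sqrt N}\sqrt{\frac{\ln T}{T}},
$$

*where $K$ depends only on $(B,c,M,\beta)$.*

The same bound, multiplied by $\|\varphi\|^2$, applies to the forecast of any moment or tail probability $\langle\varphi,f_t\rangle$.

We also obtain interval forecasts without a normal approximation. Let $I_t$ be a set, determined by $X_{<t}$, with $q(X_t\in I_t\mid X_{<t})\ge1-\alpha$. Pinsker's inequality and (6) give

$$
\frac1T\sum_{t=1}^T\mathbb E\big(1-\alpha-\mathbb P(X_t\in I_t\mid X_{<t})\big)_+\le e^{K\sqrt N}\Big(\frac{\ln T}{T}\Big)^{1/4}.
$$

For a single forecast at the end of the sample, we average over windows, as in Han, Jiang and Wu (2024). Apply $\hat f_{n+1}$ to the last $n$ periods, and let $\tilde f_{T+1}$ be the average of the results over $\lceil T/2\rceil\le n\le T$.

**Corollary 6.** *Let Assumptions 1 and 2 hold, and let $f^\circ_{T+1}$ be the conditional expectation of $f_{T+1}$ given the last $\lceil T/2\rceil$ periods of observations. For $T\ge2$,*

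$$
\mathbb E\|\tilde f_{T+1}-f_{T+1}\|^2\le\mathbb E\|f^\circ_{T+1}-f_{T+1}\|^2+e^{K\sqrt N}\sqrt{\ln T/T}.
$$

For binned data, Assumption 2 can be removed altogether if we give up the rate.

**Corollary 7.** *Let $C$ be finite, let $\nu$ be uniform, and fix $N$. The minimax regret over all processes satisfying Assumption 1 tends to zero as $T\to\infty$.*

### 4.2 Limits of Uniform Forecasting

Put $\rho=\min\{M,1-c\}/(6B)$.

**Theorem 8.** *There are constants $K_1$ and $T_0$, depending only on $(B,c,M)$, such that the following hold.*

*(a) For every fixed $N$, $\ \liminf_{T\to\infty}\sqrt{T/\ln T}\,\mathcal R(T,N)>0$.*

*(b) If $T\ge T_0$ and $N\ge K_1\ln^2T$, then $\mathcal R(T,N)\ge\rho^2/10$.*

*(c) If the basis is infinite, (a) and (b) remain true when $\mathcal L$ is restricted to processes (1) with a nilpotent operator $A$ of finite rank and bounded i.i.d. errors.*

*(d) If the basis is infinite, consider instead all stationary processes (1) satisfying Assumption 2, with $A$ of finite rank, $\|A^k\|\to0$, and martingale difference errors. The minimax regret over this class is at least $\rho^2/10$ for all $N\ge1$ and $T\ge T_0$.*

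Theorems 5 and 8 show that, for every fixed $N$,

$$
\mathcal R(T,N)\asymp\sqrt{\ln T/T}.
$$

This is the rate of convex aggregation of about $T$ given regressors (Tsybakov, 2003). In the proof of (a), only the positions of the lags are unknown. Hence, for fixed $N$, learning the shock law and the nonlinear filter as well costs only a constant factor.

The theorems also locate the transition in $N$. With $K$ as in Theorem 5, the regret is at most $T^{-1/4}\sqrt{\ln T}$ when $N\le(4K)^{-2}\ln^2T$. It does not vanish when $N\ge K_1\ln^2T$. In particular, the factor $e^{K\sqrt N}$ cannot be replaced by $e^{o(\sqrt N)}$.

More observations never harm the forecaster, who may discard them. They can, however, help the benchmark more. With $N$ draws one can see effects of size $N^{-1/2}$, and Lemma 1 allows a shock to have about $\sqrt N$ such effects. These can form exponentially many patterns, which $T$ periods cannot reveal once $\sqrt N$ is a large multiple of $\ln T$.

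Parts (b) and (c) do not contradict the results of Hu, Park and Qian (2025), which concern a fixed model. They show that, in the regime of large $N$ considered there, a uniform theory needs quantitative restrictions on the dynamics. Part (d) shows that independence of the shocks cannot be weakened to the martingale difference property.

## 5 Conclusions

We have considered linear processes of densities with i.i.d. shocks, under a lower bound and a smoothness bound on each density. With a fixed number of draws per period, their optimal nonlinear forecast can be learned at the minimax rate $\sqrt{\ln T/T}$, with no further knowledge of the dynamics. Uniform learning remains possible up to order $\ln^2T$ draws per period, and no further.

Our constants are not optimized, and our predictor mixes over a very large family. We do not know whether the same rate can be attained in polynomial time, or what the rate is when the densities may vanish.

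## Appendix: Mathematical Proofs

**Proof of Lemma 1.** The sum $\sum_{k\le n}z_{kj}^{t-k}$ is the conditional expectation of $\langle e_j,f_t\rangle$ given $\xi_{t-n},\ldots,\xi_t$. It is therefore bounded by $Mj^{-\beta}$. Taking $n=0$ gives $\|z_{0j}\|_\infty\le Mj^{-\beta}$.

Essential suprema and infima are additive over independent summands, so the oscillations of the $z_{kj}$ sum over $k$ to at most $2Mj^{-\beta}$. For $k\ge1$, the variable $z_{kj}$ is centered, and $\|z_{kj}\|_\infty$ is at most its oscillation. This proves the bound. Since $\beta>1$, the series in (3) converges absolutely and uniformly, and it has the same basis coefficients as $f_t$. ∎

**Proof of Lemma 2.** We suppress $\theta$ from the notation. The densities $p_u$ are bounded away from zero and are polynomials in $(u,\theta)$ with bounded coefficients. This justifies all differentiations below.

Let $\mathsf E_i$ denote integration of $x_i$ with respect to $\nu$. Let $\nabla_i\phi$ be the change in $\phi(x)$ when $x_i$ is replaced by $x_i'$, and put

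$$
\mathcal E_u(\phi)=\sum_{i=1}^n\iint(\nabla_i\phi)^2\,p_u(x)\,\nu^n(dx)\,\nu(dx_i').
$$

The Efron–Stein inequality states that, under a product measure, $\operatorname{Var}\phi\le\sum_i\mathbb E(\phi-\phi_i)^2$ whenever $\phi_i$ does not depend on $x_i$ (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). Take $\phi_i=\mathsf E_i\phi$, use Jensen's inequality and integrate over $\Pi_u$. Then (5) yields

$$
\Big(\frac{\partial}{\partial u}\int\phi\,p_u\Big)^2\le V\mathcal E_u(\phi). \tag{7}
$$

Write $\phi_{uu'}=\ln(p_u/p_{u'})$ and $\delta(u,u')=D(p_u\|p_{u'})$. Since $\theta\,\partial_\theta g_i^\theta=g_i^\theta-1$, we have $\theta\,\partial_\theta p_u=\sum_i(p_u-\mathsf E_ip_u)$. The operators $\mathsf E_i$ are self-adjoint. With $\phi=\phi_{uu'}$, it follows that

$$
\begin{aligned}
\theta\,\partial_\theta\delta(u,u')
&=\sum_i\int\Big[(p_u-\mathsf E_ip_u)\phi-(p_{u'}-\mathsf E_ip_{u'})e^\phi\Big]\\
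&=\sum_i\iint\big(e^{\nabla_i\phi}-1-\nabla_i\phi\big)\,p_u(x)\,\nu^n(dx)\,\nu(dx_i').
\end{aligned}
$$

Changing one argument changes any $p_u$ by a factor of at most $4U/c_0$. Hence $|\nabla_i\phi|\le2\ln(4U/c_0)$. Using $e^d-1-d\ge e^{-|d|}d^2/2$, we obtain

$$
\mathcal E_u(\phi_{uu'})\le K_2\,\theta\,\partial_\theta\delta(u,u'),\qquad K_2=2(4U/c_0)^2. \tag{8}
$$

In particular, $\delta(u,u')$ is nondecreasing in $\theta$.

For any $u_1,u_2\in[0,1]$, (7) gives

$$
\delta(u_1,u_2)\le\delta(u_1,u_2)+\delta(u_2,u_1)=\int(p_{u_1}-p_{u_2})\phi_{u_1u_2}\le\int_0^1\sqrt{V\mathcal E_u(\phi_{u_1u_2})}\,du.
$$

Since $\phi_{u_1u_2}=\phi_{uu_2}-\phi_{uu_1}$, we deduce from (8) that

$$
\delta(u_1,u_2)^2\le2K_2V\int_0^1\theta\,\partial_\theta\big[\delta(u,u_1)+\delta(u,u_2)\big]\,du.
$$

Let $\lambda$ be the average of three measures: the point masses at $0$ and $1$, and Lebesgue measure on $[0,1]$. Put $\Phi(\theta)=\iint\delta\,d\lambda\,d\lambda$. We integrate the last display with respect to $\lambda\otimes\lambda$, and use Jensen's inequality and $du\le3\,d\lambda$. This gives

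$$
\Phi(\theta)^2\le12K_2V\,\theta\,\Phi'(\theta).
$$

If $\Phi(1)>0$, then $\Phi>0$ on $[1,\theta_0]$, and integrating $\Phi'/\Phi^2$ gives $1/\Phi(1)\ge\ln\theta_0/(12K_2V)$. In all cases,

$$
D(p_0^1\|p_1^1)\le9\Phi(1)\le108K_2V/\ln\theta_0.\qquad∎
$$

**Proof of Lemma 3.** We verify (5). Index the $NT$ draws by $i$, write $x_i$ for the value of draw $i$, and let $t(i)$ be its period. Only finitely many shocks $(\gamma_s,y^s)$ affect the sample, so their joint law is a polynomial in $u$. Arrays are taken to be zero at negative lags.

Fix $u$ and $\theta$, and let the draws come from $f_t^\theta=1+\theta(f_t-1)$. Put $\chi_{ij}=\theta e_j(x_i)/f^\theta_{t(i)}(x_i)$. Differentiating the law of one shock at a time gives $\partial_u\int\phi\,p_u^\theta=\mathbb E(\phi S)$, where

$$
S=\sum_s\int\prod_i\Big(1+\sum_j\big(y_{t(i)-s,j}-y^s_{t(i)-s,j}\big)\chi_{ij}\Big)\,(\pi_1^{\gamma_s}-\pi_0^{\gamma_s})(dy).
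$$

Indeed, the product is the factor by which the conditional density of the sample changes when $y^s$ is replaced by $y$.

Given the shocks, the vectors $(\chi_{ij})_j$ are independent across $i$. They have mean zero because $\int e_j\,d\nu=0$. For real numbers $b_j$, the conditional second moment of $\sum_jb_j\chi_{ij}$ is at most $\kappa\sum_jb_j^2$, where $\kappa=8/c_0$.

Expand the product in $S$. The constant term integrates to zero, so $S$ has conditional mean zero. By the Cauchy–Schwarz inequality, (5) then holds with $V=\sup_{u,\theta}\mathbb ES^2$.

For $\mathbf b=((t_1,j_1),\ldots,(t_r,j_r))$ with $1\le t_l\le T$, let $\mathbf b-s$ be the tuple of coordinates $(t_l-s,j_l)$. For distinct draws $i_1,\ldots,i_r$ in periods $t_1,\ldots,t_r$, the coefficient of $\prod_l\chi_{i_lj_l}$ in $S$ is

$$
h(\mathbf b)=\sum_s\int\prod_{l=1}^r\big(y_{t_l-s,j_l}-y^s_{t_l-s,j_l}\big)\,(\pi_1^{\gamma_s}-\pi_0^{\gamma_s})(dy).
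$$

Terms involving different sets of draws are conditionally orthogonal. For a fixed set of $r$ draws, the Gram matrix of the products is a tensor product of $r$ matrices, each of norm at most $\kappa$. Therefore

$$
\mathbb ES^2\le\sum_{r\ge1}\frac{(\kappa N)^r}{r!}\sum_{\mathbf b}\mathbb Eh(\mathbf b)^2, \tag{9}
$$

where the inner sum is over $r$-tuples. For $r=1$, it is at most $T\eta\Lambda$ by condition (b).

Now let $r\ge2$. For $I\subset\{1,\ldots,r\}$, let $\mathbf a_I$ be the corresponding subtuple of $\mathbf a$, and put

$$
G^\gamma(\mathbf a)=\sum_{I\ne\emptyset}|\Delta^\gamma(\mathbf a_I)|\,v_{\mathbf a_{I^c}}.
$$

Then $|h(\mathbf b)|\le\sum_sG^{\gamma_s}(\mathbf b-s)$. Here and below, sums over $s$ are restricted to $v_{\mathbf b-s}>0$. Since $\omega(\mathbf a)\ge\omega(\mathbf a_I)v_{\mathbf a_{I^c}}$, condition (a) gives

$$
\|G^\gamma\|_r^2\le2^r\sum_{I\ne\emptyset}\eta\Lambda^{|I|}W^{r-|I|}\le\eta\big(2(\Lambda+W)\big)^r.
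$$

Moreover,

$$
\sum_s\omega(\mathbf b-s)\le\sum_{l=1}^r\sum_s\prod_{l'\ne l}v_{t_{l'}-s,j_{l'}}\le rWN^{-(r-2)/2}.
$$

For the last step, we sum one factor over $s$ and bound each of the other $r-2$ factors by $N^{-1/2}$. The Cauchy–Schwarz inequality now gives

$$
h(\mathbf b)^2\le rWN^{1-r/2}\sum_s\frac{G^{\gamma_s}(\mathbf b-s)^2}{\omega(\mathbf b-s)}.
$$

Each $\gamma_s$ has law $(\alpha_\gamma)$, and each tuple $\mathbf a$ equals $\mathbf b-s$ for at most $T$ pairs $(\mathbf b,s)$. Hence

$$
\sum_{\mathbf b}\mathbb Eh(\mathbf b)^2\le T\eta\,rWN^{1-r/2}\big(2(\Lambda+W)\big)^r.
$$

Substituting into (9), we find

$$
V\le T\eta\Big[\kappa N\Lambda+NW\sum_{r\ge2}\frac{r\big(2\kappa(\Lambda+W)\sqrt N\big)^r}{r!}\Big]\le e^{K\sqrt N}T\eta.
$$

Lemma 2 completes the proof. ∎

**Proof of Theorem 4.** Deleting all lags beyond $n$ replaces $f_t$ by a conditional expectation, so the resulting process is again in $\mathcal L$. By Lemma 1, its density for the observations converges uniformly to the original one as $n\to\infty$. Since $\mathcal N_T$ will be finite, it suffices to treat processes with finitely many lags. Put

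$$
\eta=\sqrt{\ln T/(NT)}\le N^{-1/2}.
$$

*Step 1: Weights and cells.* Choose $J\ge1$ such that $6MB\sum_{j>J}j^{-\beta}\le c/8$, where the sum is over the indices of the basis. For a given process, define $w_{kj}$ by rounding the following quantity up to an integer power of two, with zero left unchanged:

- $\|z_{kj}\|_\infty$, if $j>J$;
- $\max_{j'\le J}\|z_{kj'}\|_\infty$, if $j\le J$ and $k\ge1$;
- $\max\{M,1\}$, if $j\le J$ and $k=0$.

Then $|z_a|\le w_a$. By Lemma 1, there is a constant $W\ge1$, depending only on $(B,c,M,\beta)$, such that

$$
\sum_aw_a\le W,\qquad B\sum_k\sum_{j>J}w_{kj}\le c/8. \tag{10}
$$

Set $U=1+BW$.

Call a coordinate *retained* if $w_a\ge\eta$. There are at most $W/\eta$ retained coordinates, and all have $j\le\max\{J,6M/\eta\}$. At each lag, the coordinates with $j\le J$ are retained either all together or not at all. At lag zero they are retained.

Let $\gamma$ be the array obtained by rounding each entry of $z$ toward zero to a multiple of $N^{-1/2}$, and let $y=z-\gamma$. Then $\gamma$ vanishes outside the retained coordinates. The number of its possible values is at most

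$$
\prod_a(1+2w_a\sqrt N)\le Q,\qquad Q=e^{2W\sqrt N}.
$$

Also $|y_a|\le v_a$, where $v_a=\min\{w_a,N^{-1/2}\}$, and $a$ is retained exactly when $v_a\ge\eta$. Let $\alpha_\gamma$ be the probability of cell $\gamma$. When $\alpha_\gamma>0$, let $\pi^\gamma$ be the conditional law of $y$, and put $m^\gamma(\mathbf a)=\int y_{\mathbf a}\,d\pi^\gamma$.

*Step 2: Encoding the moments.* Fix a cell with $\alpha_\gamma>0$, and draw $y^{(1)},y^{(2)},\ldots$ independently from $\pi^\gamma$. Let $\tilde y^{(i)}_a$ be $y_a^{(i)}$ rounded toward zero to a multiple of $\eta v_a$. Put $n_a=\lfloor v_a/\eta\rfloor$ and $n(\mathbf a)=\min_ln_{a_l}$, and define

$$
\hat m^\gamma(\mathbf a)=\frac1{n(\mathbf a)}\sum_{i=1}^{n(\mathbf a)}\tilde y^{(i)}_{\mathbf a},
$$

with $\hat m^\gamma(\mathbf a)=0$ if $n(\mathbf a)=0$. Given the weights, this function is determined by the table $(\tilde y_a^{(i)}/v_a:i\le n_a)$, which has at most $W/\eta$ entries.

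Let $\mathbf a$ be an $r$-tuple. If $n(\mathbf a)\ge1$, then

$$
\mathbb E\big(\hat m^\gamma(\mathbf a)-m^\gamma(\mathbf a)\big)^2\le2v_{\mathbf a}^2\Big(r^2\eta^2+\frac1{n(\mathbf a)}\Big),
\qquad\frac1{n(\mathbf a)}\le\frac{2\eta}{\min_lv_{a_l}}.
$$

If $n(\mathbf a)=0$, the squared error is at most $v_{\mathbf a}^2$ and $\min_lv_{a_l}<\eta$. In both cases, the expected squared error divided by $\omega(\mathbf a)$ is at most $6r^2\eta\,v_{\mathbf a}$. Hence

$$
\mathbb E\sum_{r\ge1}(8W)^{-r}\|\hat m^\gamma-m^\gamma\|_r^2\le6\eta\sum_{r\ge1}r^28^{-r}\le2\eta.
$$

We may therefore fix a table for which

$$
\|\hat m^\gamma-m^\gamma\|_r^2\le2\eta(8W)^r\qquad\text{for all }r\ge1. \tag{11}
$$

*Step 3: The finite family.* Let $0=k_0<k_1<\cdots<k_n$ be the lags that have a retained coordinate. Label the coordinate $(k_i,j)$ by $(i,j)$. Fix a finite partition of $[-1,1]^J$ into cubes of side at most $c/(4BW)$, and put $\epsilon=\eta/(TWQ)$. The *type* of the process consists of:

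1. the truncated gaps $\min\{k_i-k_{i-1},T\}$;
2. the labels and weights $w_a$ of the retained coordinates;
3. for each $i$ such that $(k_i,1)$ is retained, the set of cubes that contain $(z_{k_ij}/w_{k_ij})_{j\le J}$ with positive probability;
4. the integer $\lceil\alpha_\gamma/\epsilon\rceil$ for each possible cell;
5. for each cell with $\alpha_\gamma>0$, the table from Step 2, and the numbers $\lfloor m^\gamma(a)/(\eta v_a)\rfloor$ for retained $a$.

A type is a list of at most $KQ/\eta$ entries, each with at most $KTQ/\eta$ possible values. The logarithm of the number of types is thus at most $e^{K\sqrt N}\sqrt{T\ln T}$.

For every type that occurs, choose one process of that type as its *representative*. Let $\pi_1^\gamma$ be its conditional laws of $y$, with all coordinates that are not retained set to zero. Let $\alpha'_\gamma$ be the probabilities proportional to $\lceil\alpha_\gamma/\epsilon\rceil$. The member of $\mathcal N_T$ for this type uses $(\alpha'_\gamma)$ and $(\pi_1^\gamma)$. Its lags start at zero and are separated by the truncated gaps.

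*Step 4: Positivity along the path.* Take any process of this type, and put $\pi_0^\gamma=\pi^\gamma$. Place the laws $\pi_1^\gamma$ at its lags $k_0,\ldots,k_n$. Using its cell probabilities $(\alpha_\gamma)$, define process $u$ as in Section 3.1. We claim that $c/2\le f_t\le U$ for every $u$. The upper bound follows from (10).

For $x\in C$, let $b_k(x)$ be the essential infimum of $\sum_{j\le J}z_{kj}e_j(x)$ under the given process. Assumption 2(a), (10), independence and Fubini's theorem give

$$
1+\sum_kb_k(x)\ge7c/8\qquad\text{for almost every }x.
$$

Consider a shock $z=\gamma+y$ with $y$ drawn from $\pi_1^\gamma$. By item 4, the same cells have positive probability in the given process and in the representative. If $(k,1)$ is retained, item 3 therefore implies that almost surely

$$
\sum_{j\le J}z_{kj}e_j(x)\ge b_k(x)-\frac{c}{4W}\sum_{j\le J}w_{kj}.
$$

If $(k,1)$ is not retained, the left side is zero. In that case $k\ge1$, so $b_k(x)\le0$ because it is the essential infimum of a centered variable. The inequality thus holds at every lag. It plainly holds also for shocks drawn from $\pi_0^\gamma$.

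Summing over $k$ and using (10), we get $f_t\ge7c/8-c/4-c/8=c/2$. This argument is unaffected by moving the lags or by replacing $\alpha_\gamma$ with $\alpha'_\gamma$. Hence the members of $\mathcal N_T$ satisfy the same bounds.

*Step 5: The divergence.* The given process and the representative share the functions $\hat m^\gamma$. On a tuple containing a coordinate that is not retained, both $\hat m^\gamma$ and the moment of $\pi_1^\gamma$ vanish. So (11) and the triangle inequality give

$$
\|\Delta^\gamma\|_r^2\le8\eta(8W)^r.
$$

For retained $a$, item 5 gives $|\Delta^\gamma(a)|\le\eta v_a$. For any other $a=(k,j)$, we have $\Delta^\gamma(a)=-\mathbb E(z_a\mid\gamma)$. This is bounded by $v_a<\eta$, and has mean zero when $k\ge1$. The latter terms are therefore orthogonal across lags, and

$$
\sum_j\mathbb E\Big(\sum_k\Delta^{\gamma_k}(k,j)\Big)^2\le2\eta^2W^2+2\sum_{a:\,v_a<\eta}v_a^2\le4W^2\eta.
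$$

Lemma 3 applies with $c_0=c/2$ and $\Lambda=64W^2$, and yields $D(p_0\|p_1)\le e^{K\sqrt N}T\eta$.

It remains to pass from process $1$ to the member of $\mathcal N_T$. At most $TW/\eta$ shocks affect the sample under process $1$, and $\alpha_\gamma\le(1+\epsilon Q)\alpha'_\gamma$. Replacing $\alpha_\gamma$ by $\alpha'_\gamma$ thus gives a density $p'$ with

$$
p_1\le(1+\epsilon Q)^{TW/\eta}p'\le e\,p'.
$$

Next, split the lags $k_0,\ldots,k_n$ into groups at every gap of length at least $T$. No shock affects periods $1,\ldots,T$ through two different groups. The groups therefore make independent contributions to $(f_1,\ldots,f_T)$, and shifting a group does not change the law of its contribution. Truncating the gaps at $T$ leaves $p'$ unchanged. Consequently $p'\in\mathcal N_T$, and

$$
D(p_0\|p')\le e^{K\sqrt N}T\eta+1.
$$

Since $T\eta\le\sqrt{T\ln T}$, the theorem follows. ∎

**Proof of Theorem 5.** Both $f_t^*$ and $\hat f_t$ are averages of densities bounded by $U$. The result follows from (4) and (6). ∎

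**Proof of Corollary 6.** By convexity and stationarity, the left side is at most the average of $\mathbb E\|\hat f_{n+1}-f_{n+1}\|^2$ over $\lceil T/2\rceil\le n\le T$. Each term equals

$$
\mathbb E\|f^*_{n+1}-f_{n+1}\|^2+\mathbb E\|\hat f_{n+1}-f^*_{n+1}\|^2.
$$

The first part is nonincreasing in $n$, so it is at most $\mathbb E\|f^\circ_{T+1}-f_{T+1}\|^2$. The average of the second part is at most $2(T+1)R_{T+1}(\hat f)/T$, which is bounded by Theorem 5. ∎

**Proof of Corollary 7.** Let $m=|C|$ and fix $0<c<1/4$. In this proof, laws of the sample are represented by probability mass functions, and $H$ denotes entropy. Let $P$ be the channel that independently replaces each draw, with probability $c$, by a uniform draw.

If $p$ is the law of the sample, then $pP$ is the law generated by the densities $(1-c)f_t+c$. These satisfy Assumptions 1 and 2 with $\beta=2$ and $M=Bm^2$. Let $q$ be the mixture in (6) for these constants. By data processing,

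$$
D(pPP\|qP)\le D(pP\|q)=o(T)
$$

uniformly in $p$.

Let $X\sim p$, and obtain $X'$ by passing $X$ twice through $P$. Each draw is replaced with probability at most $2c$. Changing one draw changes $\ln(qP)$ by at most $\ln(m/c)$. Therefore

$$
D(p\|qP)\le D(pPP\|qP)+H(X')-H(X)+2cNT\ln(m/c).
$$

Moreover, $H(X')-H(X)\le H(X'\mid X)\le2cNT\ln(em/(2c))$.

Use the conditional densities under $qP$ as the predictor. By (4) with $U=m$, the upper limit of the minimax regret is at most $8mNc\,[\ln(m/c)+\ln(em/(2c))]$. Now let $c\to0$. ∎

**Proof of Theorem 8.** In each part, we bound the regret from below on average over a finite set of processes. In (a) and (b), we take $f_t=1+y_te_1$ with $|y_t|\le3\rho$. These densities lie between $1/2$ and $3/2$, and satisfy Assumption 2 with room to spare.

*Part (a).* Let $L=\lceil\sqrt{T/\ln T}\rceil$ and $n=\lfloor T/(2L)\rfloor$, so that $n\ge L$ for large $T$. Draw lags $k_1,\ldots,k_L$ independently, with $k_l$ uniform on $\{(l-1)n+1,\ldots,l\,n\}$. Let $(\xi_t)$ be independent fair signs. For a constant $0<\tau\le\rho$ to be chosen, set

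$$
y_t=\rho\xi_t+\tau\bar\xi_t,\qquad\bar\xi_t=\frac1L\sum_{l=1}^L\xi_{t-k_l}.
$$

We first bound the error of the benchmark. Fix the lags, let $t>T/2$, and put $Z=\sum_le_1(X_{t-k_l,1})$. All moving average coefficients are nonnegative, so $\mathbb Ey_tZ\ge\rho\tau$. Also,

$$
\mathbb EZ^2\le LB^2+L(\rho+\tau)^2\le2LB^2.
$$

The benchmark does at least as well as the linear projection on $Z$. Hence

$$
\mathbb E\|f_t^*-f_t\|^2\le\mathbb Ey_t^2-\frac{\rho^2\tau^2}{2B^2L}.
$$

For $t\le T/2$, its error is at most $\mathbb Ey_t^2$.

Now average over the lags, and let $m_t=\mathbb E(\bar\xi_t\mid X_{<t},(\xi_s)_{s<t})$. Every predictor has $\mathbb E\|\hat f_t-f_t\|^2\ge\mathbb Ey_t^2-\tau^2\mathbb Em_t^2$. Its average regret is therefore at least

$$
\frac{\rho^2\tau^2}{4B^2L}-\frac{\tau^2}{T}\sum_{t=1}^T\mathbb Em_t^2. \tag{12}
$$

Given the whole sequence $\xi$, let $\bar p$ be the density of the sample averaged over the lags, and let $p^0$ be its density when $\tau=0$. The shocks $(\xi_s)_{s\ge t}$ are independent of the lags and the past. So the conditional density of $X_{t1}$ given $X_{<t}$ under $\bar p$ is $1+(\rho\xi_t+\tau m_t)e_1$. By (4) and Jensen's inequality,

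$$
\tau^2\sum_t\mathbb Em_t^2\le6\,\mathbb ED(\bar p\|p^0)\le6\ln\mathbb E\int\bar p^2/p^0.
$$

Let $(k'_l)$ be an independent copy of the lags, with averages $\bar\xi'_t$ formed from the same $\xi$. By the symmetry of $e_1$, the number $\iota=\int e_1^2/(1+\rho\xi_te_1)\,d\nu\le2$ does not depend on $\xi_t$. With $\lambda=N\iota\tau^2$,

$$
\mathbb E\int\bar p^2/p^0=\mathbb E\prod_t\big(1+\iota\tau^2\bar\xi_t\bar\xi_t'\big)^N\le\mathbb E\exp\Big(\lambda\sum_t\bar\xi_t\bar\xi'_t\Big).
$$

Write

$$
\sum_t\bar\xi_t\bar\xi_t'=\frac T{L^2}\,\#\{l:k_l=k_l'\}+\sum_{s\ne s'}G_{ss'}\xi_s\xi_{s'},
$$

where $G_{ss}=0$ and, for $s\ne s'$, $L^2G_{ss'}$ counts the triples $(t,l,l')$ with $1\le t\le T$, $t-k_l=s$ and $t-k'_{l'}=s'$. All row and column sums of $G$ are at most one, so its operator norm is at most one. Its entries lie in $[0,1/L]$ and sum to at most $T$, so $\sum G_{ss'}^2\le T/L$.

We use the exponential form of the Hanson–Wright inequality (Rudelson and Vershynin, 2013, proof of Theorem 1.1). It provides absolute constants $\lambda_0,K_0>0$ such that

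$$
\mathbb E\exp\Big(\lambda\sum G_{ss'}\xi_s\xi_{s'}\Big)\le\exp\Big(K_0\lambda^2\sum G_{ss'}^2\Big)
$$

for $0\le\lambda\le\lambda_0$ and every real matrix $G$ with zero diagonal and operator norm at most one.

The number of matching lags is binomial with parameters $(L,1/n)$, and $T/L^2\le\ln T$. For $\lambda\le\min\{\lambda_0,1/4\}$, it follows that

$$
\ln\mathbb E\int\bar p^2/p^0\le K_0\lambda^2T/L+L\ln(1+T^{1/4}/n)\le K_0\lambda^2T/L+T^{1/4}.
$$

Choose $\tau$, independently of $T$, so small that $\lambda\le\min\{\lambda_0,1/4\}$ and $6K_0\lambda^2\le\rho^2\tau^2/(8B^2)$. This is possible since $\lambda\le2N\tau^2$. Then (12) is at least $\rho^2\tau^2/(8B^2L)-6T^{-3/4}$, which proves (a).

*Part (b).* We begin with a general bound on the benchmark. Let $Y$ be a finite-valued function of the latent variables, with entropy $H(Y)$, and suppose $f_t\le3/2$. Apply (4) to the law of the sample given $Y$ and its unconditional law. The expected divergence is a mutual information, which is at most $H(Y)$. Hence

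$$
\sum_t\mathbb E\|f_t^*-f_t\|^2\le\sum_t\mathbb E\big\|\mathbb E(f_t\mid X_{<t},Y)-f_t\big\|^2+6H(Y). \tag{13}
$$

Let $n=\lceil2400\rho^{-2}\ln T\rceil$, and take $T$ large enough that $n\le T$. The shock is a pair $(\zeta_t,\ell_t)$ of independent variables. Here $\zeta_t$ is a fair sign. The label $\ell_t$ is zero with probability $1-1/n$, and is otherwise uniform on $\{1,\ldots,T^3\}$. Given a table of signs $\sigma(\ell,k)$ for $1\le\ell\le T^3$ and $0\le k<n$, put $\sigma(0,k)=0$ and

$$
y_t=\rho\zeta_{t-1}+\frac\rho n\Big(\zeta_t+\sum_{k=0}^{n-1}\sigma(\ell_{t-k},k)\Big).
$$

This process satisfies Assumption 1. The small term in $\zeta_t$ announces the next large movement, and the table entries mask the announcement.

Fix the table, and apply (13) with $Y=(\ell_s:1-n<s\le T)$. We have

$$
H(Y)\le\frac{2T}{n}\ln(enT^3)\le\frac{10\,T\ln T}{n}.
$$

For $t\ge2$, given $Y$, the four values of $(\zeta_{t-2},\zeta_{t-1})$ lead to values of $y_{t-1}$ that are at least $2\rho/n$ apart. By Chebyshev's inequality, the sample mean of $e_1(X_{t-1,i})$ identifies $\zeta_{t-1}$, except with probability at most $B^2n^2/(N\rho^2)$. Therefore

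$$
\frac1T\sum_t\mathbb E\|f_t^*-f_t\|^2\le\frac{9\rho^2}T+\frac{\rho^2}{n^2}+\frac{4B^2n^2}N+\frac{60\ln T}n.
$$

For a suitable $K_1$, the condition $N\ge K_1\ln^2T$ implies $N\ge160B^2n^2/\rho^2$. The right side is then at most $\rho^2/20+o(1)$.

Now let the table consist of independent fair signs, and fix $2\le t\le T$. Consider the event that exactly one of $\ell_{t-n},\ldots,\ell_{t-1}$ is nonzero, say $\ell_s$, and that its value occurs only once in $Y$. Its probability is at least $e^{-1}-2T^{-2}$, which exceeds $1/3$ for large $T$. On this event, the entry $\sigma_*=\sigma(\ell_s,t-1-s)$ enters $y_1,\ldots,y_T$ only through $y_{t-1}$.

Reveal to the forecaster all labels, all other table entries, all signs $\zeta$ other than $\zeta_{t-1}$, and the sum $\zeta_{t-1}+\sigma_*$. These determine $y_1,\ldots,y_{t-1}$, so $X_{<t}$ carries no further information. With probability one half, the sum is zero. In that case $\zeta_{t-1}$ is still a fair sign, and the conditional variance of $y_t$ is $\rho^2$.

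Every predictor thus has mean squared error at least $\rho^2/6$ in each period $t\ge2$, on average over the table. Its average regret is at least $\rho^2/6-\rho^2/20-o(1)$, which proves (b).

*Part (c).* Each process used above has the form $y_t=\bar y+\sum_{k=0}^dz_k(\xi_{t-k})$, with $d$ finite and each $z_k$ bounded and centered. Put

$$
s_{tk}=\sum_{l=k}^dz_l(\xi_{t+k-l}),\qquad s_{t,d+1}=0,
$$

so that $s_{tk}=s_{t-1,k+1}+z_k(\xi_t)$. For $\epsilon>0$, let $g_0=e_1$ and $g_k=\epsilon e_{k+1}$ for $1\le k\le d$, and define

$$
f_t^\epsilon=1+\bar ye_1+\sum_{k=0}^ds_{tk}g_k.
$$

This process satisfies (1) with $\varepsilon_t=\sum_kz_k(\xi_t)g_k$, where $Ag_{k+1}=g_k$ for $0\le k<d$ and $A$ vanishes on all other basis elements. The operator is nilpotent and of finite rank.

For small $\epsilon$, the process belongs to $\mathcal L$, and $f_t^\epsilon\to f_t$ uniformly as $\epsilon\to0$. Under a prior on finitely many processes, the least average regret is

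$$
\frac1T\sum_t\mathbb E\big\|f_t^*-\mathbb E(f_t^*\mid X_{<t})\big\|^2,
$$

where the expectations include the prior. For fixed $T$ and $N$, this is continuous at $\epsilon=0$, because all likelihoods converge uniformly and are bounded away from zero. The bounds in (a) and (b) therefore carry over.

*Part (d).* Let $(Z_t)$ be a stationary Markov chain on $\{1,\ldots,T\}$. It advances by one modulo $T$ with probability $1-T^{-2}$, and is otherwise redrawn uniformly. For signs $\sigma(i)$ and a sufficiently small $\epsilon>0$, put

$$
g_i=\rho\,\sigma(i)e_1+\epsilon e_{i+1},\qquad f_t=1+g_{Z_t}.
$$

Then Assumption 2 holds and $f_t\le3/2$. The $g_i$ are linearly independent. Define $Ag_i=(1-T^{-2})g_{i+1}$, with indices modulo $T$, and let $A$ vanish on the orthogonal complement of their span. Then $\|A^k\|\to0$, and (1) holds with martingale difference errors.

Apply (13) with $Y=(Z_1,\ldots,Z_T)$. Since $Y$ determines the densities and $H(Y)=O(\ln T)$, the average error of the benchmark is $O(\ln T/T)$, uniformly in $N$ and $\sigma$.

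Now let the $\sigma(i)$ be independent fair signs. With probability at least $1-1/T$, the chain is not redrawn during the sample, and $Z_1,\ldots,Z_T$ are distinct. On that event, $\sigma(Z_t)$ is a fair sign given $Y$ and $X_{<t}$. Every predictor therefore has average error at least $\rho^2(1-1/T)$, which proves (d). ∎
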